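\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\stat}[1]{\medskip\noindent\textit{#1:}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{A Half-Nyquist Criterion and a Window Criterion for $n$-Step Reachability and Observability of Nonuniformly Sampled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sufficient conditions are given for a real minimal SISO system of order $n\ge2$, driven by impulses and read at $n$ nonuniform instants, to be reachable and observable in $n$ steps. Only a bound on the eigenvalues is needed. If $|\im\lambda|\le\omega$ and $h=\pi/(2\omega)$, it is enough that the amounts by which the sampling intervals exceed $h$ add up to less than $h$. This allowance is optimal for every $n$, and $h$ is the largest bound on the intervals that is valid for all orders. If the eigenvalues lie in a disc of radius $\rho$, any $n$ instants in a window shorter than $R_n/\rho$ will do, where $R_n>n/2$ is explicit and optimal up to $O(n^{1/3})$. Versions for multivariable systems and held inputs follow.
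\end{abstract}

\section{Introduction}

Sampling can destroy the reachability and the observability of a linear system. For uniform sampling the question was settled by Kalman, Ho and Narendra \cite{KHN}. In particular, if the eigenvalues satisfy $|\im\lambda|\le\omega$, every period below the Nyquist period $\pi/\omega$ is safe. For nonuniform sampling, studied already by Troch \cite{Troch}, F\'uster-Sabater \cite{FS} characterized both properties in $n$ steps by the nonvanishing of the determinant of the characteristic modes at the sampling instants. That test requires the exact eigenvalues and the exact instants.

Which sequences pass the test when only bounds are known? All of them do if and only if the eigenvalues are real \cite{Absil}. In general, $N$ instants in a window of length $T$ are sufficient when
\begin{equation}\label{eq:count}
N>n-1+\omega T/\pi ,
\end{equation}
see Zeng, Ishii and Allg\"ower \cite{Zeng}, who improved a bound of Wang et al.\ \cite{Wang}. For $N=n$ this puts all the instants inside a single Nyquist period, which is also the standard lower bound for the critical length of an exponential space \cite{BCM}. For eigenvalues in a disc of radius $\rho$, Novak's nonvanishing theorem for the Harish-Chandra--Itzykson--Zuber integral \cite[Theorem 1.2]{Novak} yields a window $2\varepsilon n/\rho$ with an unspecified $\varepsilon<2/27$.

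This note proves that the test of \cite{FS} is passed on two explicit families of sequences. By Theorem 1, $n$ samples suffice as soon as \emph{each interval} is at most half the Nyquist period, and the intervals may even exceed that value by less than one half period in total. For intervals close to the half period, (\ref{eq:count}) asks for about $2n$ samples. Theorem 2 places no restriction on the individual intervals and gives a window longer than $n/(2\rho)$, for every $n\ge2$ and every real system with spectrum in the disc. Section 3 shows that the constants of Theorem 1 and the leading constant $1/2$ of Theorem 2 cannot be increased.

\section{Joint Criteria from Bounds on the Spectrum}

\subsection{Model Description}

Let
\[
\dot X(t)=AX(t)+bu(t),\qquad Y(t)=cX(t)
\]
be a real minimal SISO realization of order $n\ge2$, with characteristic polynomial $P$. Write $D=d/dt$. The solution space $\mathcal E$ of $P(D)y=0$ is invariant under translations. Its basis $\varphi_1,\dots,\varphi_n$ consists of the characteristic modes $t^je^{\lambda t}$.

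The sampling instants are $t_0<\dots<t_{n-1}$, the final time is $t_n>t_{n-1}$, and $d_m=t_m-t_{m-1}$. The system is \emph{$n$-observable} if the rows $ce^{At_m}$, $0\le m<n$, have rank $n$. It is \emph{$n$-reachable}, by impulses at the sampling instants, if the columns $e^{A(t_n-t_m)}b$, $0\le m<n$, have rank $n$.

By minimality, $x\mapsto ce^{At}x$ and $v\mapsto v^{\top}e^{At}b$ are isomorphisms of $\mathbb C^n$ onto $\mathcal E$. The two ranks are therefore those of
\begin{equation}\label{eq:matrices}
[\varphi_i(t_m)]\qquad\mbox{and}\qquad[\varphi_i(\alpha_m)],\quad \alpha_m=t_{n-1}-t_{n-1-m},
\end{equation}
respectively. This is the criterion of \cite{FS}. Call $(t_m)$ \emph{regular} if $\det[\varphi_i(t_m)]\ne0$, and \emph{singular} otherwise. The sequence $(\alpha_m)$ has the same intervals as $(t_m)$, in reverse order. The hypotheses below do not depend on that order, so it will be enough to study the first matrix.

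Two standard facts will be used. First, let $p_m$ be polynomials. The functional $y\mapsto\sum_m (p_m(D)y)(t_m)$ sends $t^je^{\lambda t}$ to $f^{(j)}(\lambda)$, where
\begin{equation}\label{eq:dual}
f(s)=\sum_m p_m(s)e^{t_ms}.
\end{equation}
Hence it annihilates $\mathcal E$ if and only if $f$ vanishes at the $n$ roots of $P$. Complex zeros are always counted with multiplicity.

Second, let $H=|H|e^{i\Phi}$ be real-analytic and nowhere zero on a compact interval. Let $Z(\phi)$ be the number of distinct zeros of $\re(e^{-i\phi}H)$ there. These zeros are the points where $\Phi\in\phi+\pi/2+\pi\mathbb Z$. A change of variable on each interval of monotonicity of $\Phi$ gives
\begin{equation}\label{eq:average}
\int|\Phi'|=\int_0^\pi Z(\phi)\,d\phi .
\end{equation}
The idea of bounding zeros of exponential polynomials through this total variation is taken from Voorhoeve \cite{Voorhoeve}.

\subsection{The Problem of Bounded Intervals}

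Define
\[
\psi(x)=x-\dist(x,\mathbb Z)\qquad(x\ge0).
\]
This function is continuous and nondecreasing. On $[0,1]$ it equals $(2x-1)_+$, where $x_+=\max(x,0)$.

With $x$ in place of $\psi(x)$, the next lemma is a classical bound of P\'olya and Szeg\H{o} \cite[Part III]{PS}. The rule of signs is applied on the boundary of the region, as in the work of Obreshkoff and Schoenberg \cite{Schoenberg}. The gain comes from estimating the two boundary lines together.

\stat{Lemma 1} Let $f(s)=\sum_{m=0}^{r-1}\gamma_me^{t_ms}$, with complex coefficients not all zero, and let $\omega>0$. The number of zeros of $f$ in the strip $|\im s|\le\omega$ is at most
\begin{equation}\label{eq:strip}
r-1+\sum_{m=1}^{r-1}\psi(\omega d_m/\pi).
\end{equation}

\stat{Proof} By Rouch\'e's theorem, any finite collection of zeros remains in a slightly wider strip after a small change of the coefficients. Since (\ref{eq:strip}) is continuous in $\omega$, we may assume that every $\gamma_m\ne0$ and that $f$ has no zeros on the lines $\im s=\pm\omega$. Put
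\[
\gamma_m=|\gamma_m|e^{i\chi_m},\qquad \eta_m=\chi_m-\chi_{m-1},\qquad a_m=\omega d_m .
\]

Apply the argument principle to the rectangle $|\re s|\le K$, $|\im s|\le\omega$. As $K\to\infty$, the last term of $f$ dominates on the right side and the first term on the left side. The vertical sides thus contribute $2\sum a_m+o(1)$ to the increment of $\arg f$.

On the horizontal sides,
\[
\re\big(e^{-i\phi}f(x\pm i\omega)\big)=\sum_m|\gamma_m|\cos(\chi_m\pm\omega t_m-\phi)\,e^{t_mx}.
\]
By Descartes' rule for exponential sums \cite[Part V]{PS}, the number of real zeros is at most the number of sign changes in the sequence of cosines. For real $\sigma,\sigma'$, the set of $\phi\in[0,\pi]$ with $\cos(\sigma-\phi)\cos(\sigma'-\phi)<0$ has measure $\dist(\sigma-\sigma',2\pi\mathbb Z)$. By (\ref{eq:average}), the total variation of $\arg f$ along $\im s=\pm\omega$ is at most $\sum_m\dist(\eta_m\pm a_m,2\pi\mathbb Z)$.

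The mutual distances of three points on a circle of length $2\pi$ add up to at most $2\pi$. For the points $0$, $\eta_m+a_m$, $\eta_m-a_m$ this reads
\[
\dist(\eta_m+a_m,2\pi\mathbb Z)+\dist(\eta_m-a_m,2\pi\mathbb Z)\le2\pi-2\dist(a_m,\pi\mathbb Z).
\]
The number $N$ of zeros therefore satisfies
\[
2\pi N\le\sum_{m=1}^{r-1}\big(2a_m+2\pi-2\dist(a_m,\pi\mathbb Z)\big),
\]
which is (\ref{eq:strip}). \done

\subsection{The Problem of a Bounded Window}

For a disc, the rule of signs is replaced by a Rolle theorem on the boundary circle. For $l\ge1$ put
\[
L=\prod_{j=0}^{l-1}\Big(\frac d{d\theta}-i\Big(j-\frac{l-1}2\Big)\Big).
\]
This operator has real coefficients. Periodic Rolle theorems for operators of this type are due to Nguyen Thi Thieu Hoa \cite{Hoa}, and no novelty is claimed for the next lemma. The form needed here is proved by knot insertion, a method of Lane and Riesenfeld \cite{LR}.

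\stat{Lemma 2} Let $w:\mathbb R\to\mathbb R$ be real-analytic, with $w(\theta+2\pi)=(-1)^{l-1}w(\theta)$. Let $S\ge l+1$, and suppose that an increasing sequence $(\xi_m)_{m\in\mathbb Z}$ satisfies $\xi_{m+S}=\xi_m+2\pi$ and $(-1)^mw(\xi_m)>0$. If all zeros of $Lw$ are simple, then $Lw$ has at least $S$ zeros in $[0,2\pi)$.

\stat{Proof} On an interval $|\theta-\sigma|<\pi$ use the coordinates
\[
x=\tan\frac{\theta-\sigma}2,\qquad C(\theta)=\cos\frac{\theta-\sigma}2>0,\qquad U(x)=\frac{w(\theta)}{C(\theta)^{l-1}}.
\]
Then
\begin{equation}\label{eq:bol}
U^{(l)}(x)=2^lC(\theta)^{l+1}Lw(\theta),
\end{equation}
a form of Bol's identity. Indeed, both sides are differential operators of order $l$ in $w$ with the same leading coefficient, and both annihilate the $l$ functions $C^{l-1}x^j$, $0\le j<l$.

A \emph{mesh} will be a discrete $2\pi$-periodic set with at least $l+1$ points, called knots, per period. Any $l+1$ consecutive knots $\theta_0<\dots<\theta_l$ span less than $2\pi$, so they lie in one coordinate interval. Attach to the first of them the number
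\begin{equation}\label{eq:dd}
\delta(\theta_0)=\sum_{j=0}^l\frac{w(\theta_j)}{\prod_{k\ne j}\sin\frac{\theta_j-\theta_k}2}
=\frac{U[x_0,\dots,x_l]}{\prod_{j=0}^lC(\theta_j)}.
\end{equation}
Here the brackets denote the ordinary divided difference, and the equality follows from $\sin\frac{\theta_j-\theta_k}2=C(\theta_j)C(\theta_k)(x_j-x_k)$. Note that $\delta(\theta_0+2\pi)=(-1)^{l-1}\delta(\theta_0)$.

Say that a mesh \emph{alternates} if it contains an increasing sequence $(\zeta_m)$ with $\zeta_{m+S}=\zeta_m+2\pi$ and $(-1)^{m+l}\delta(\zeta_m)>0$. The mesh $\{\xi_m\}$ alternates, because every term of the sum defining $\delta(\xi_m)$ has the sign $(-1)^{m+l}$.

Alternation is preserved when one knot and its translates are added. To see this, let $\tilde\delta$ refer to the new mesh, and let $\theta^+$ be the successor of $\theta$ in it. If no new knot lies in $(\theta_0,\theta_l)$, then $\delta(\theta_0)=\tilde\delta(\theta_0)$. Otherwise exactly one does. For $x_0<\dots<x_{l+1}$ and $0<j\le l$, the divided difference with $x_j$ omitted equals
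\[
\frac{x_j-x_0}{x_{l+1}-x_0}\,U[x_0,\dots,x_l]+\frac{x_{l+1}-x_j}{x_{l+1}-x_0}\,U[x_1,\dots,x_{l+1}].
\]
So $\delta(\theta_0)$ is a positive combination of $\tilde\delta(\theta_0)$ and $\tilde\delta(\theta_0^+)$. We can therefore choose $\tilde\zeta_m\in\{\zeta_m,\zeta_m^+\}$, periodically in $m$, with $(-1)^{m+l}\tilde\delta(\tilde\zeta_m)>0$. We have $\tilde\zeta_m\le\zeta_{m+1}\le\tilde\zeta_{m+1}$, and $\tilde\zeta_m\ne\tilde\zeta_{m+1}$ since the signs differ. Thus the new mesh alternates, and arbitrarily fine alternating meshes exist.

Choose $0<\epsilon<1$ so small that the intervals $|\theta-z|\le3\epsilon$ about the zeros $z$ of $Lw$ are disjoint, and that $U^{(l+1)}\ne0$ on each of them in the coordinates with $\sigma=z$. This is possible by (\ref{eq:bol}), the zeros being simple. Take an alternating mesh in which any $l+2$ consecutive knots span less than $\epsilon$.

As $\theta_0$ runs through the knots in $[z-2\epsilon,z+2\epsilon]$, the numbers $U[x_0,\dots,x_l]$ are strictly monotone, since their differences are positive multiples of values of $U^{(l+1)}$. So $\delta$ changes sign at most once there. If $z<z'$ are consecutive zeros, then $\delta$ has a constant strict sign on the knots in $[z+\epsilon,z'-\epsilon]$, by (\ref{eq:bol}) and the mean value theorem for divided differences. The same holds on the whole mesh if $Lw$ has no zeros. Neighbouring ranges share a knot, so $\delta$ has at most one sign change for each zero of $Lw$. By alternation it has at least $S$ sign changes per period. \done

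Define
\begin{equation}\label{eq:Rn}
R_n=\frac n{2\cos\beta_n},\qquad\mbox{where}\quad\tan\beta_n-\beta_n=\frac\pi n,\quad0<\beta_n<\frac\pi2 .
\end{equation}
Then $R_n>n/2$. Since $\beta_n^3\sim3\pi/n$, we have $R_n-n/2\sim\frac14(3\pi)^{2/3}n^{1/3}$. The purpose of this definition is the inequality
\begin{equation}\label{eq:cos}
\int_0^{2\pi}\Big|\frac n2+x\cos\theta\Big|\,d\theta<\pi(n+2)\qquad(0<x<R_n).
\end{equation}
Indeed, the integral is $\pi n$ for $x\le n/2$, and it is $\pi n+2n(\tan\beta-\beta)$ for $x=n/(2\cos\beta)$.

\stat{Lemma 3} Let $k,l\ge1$ and $k+l=n$. Let $p,q$ be complex polynomials, not both zero, with $\deg p<k$ and $\deg q<l$. If $0<x<R_n$, then $f(z)=p(z)e^{xz}+q(z)$ has at most $n-1$ zeros in $|z|\le1$.

\stat{Proof} The case $p=0$ is clear. Otherwise $f^{(l)}=\tilde p(z)e^{xz}$, where $\tilde p\ne0$ has degree $k'\le k-1$. After a slight enlargement of the disc and a rescaling, we may assume that neither $f$ nor $f^{(l)}$ vanishes on $|z|=1$. Suppose that $f$ has $N\ge n$ zeros inside.

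Put $v(\theta)=e^{-i(l-1)\theta/2}f(e^{i\theta})$. Termwise differentiation of the Taylor series of $f$ gives
\[
Lv(\theta)=i^le^{i(l+1)\theta/2}f^{(l)}(e^{i\theta}).
\]
Let $\Phi$ be a continuous argument of $Lv$. Its derivative is analytic and periodic with positive mean, so it has finitely many zeros per period. Hence $\re(e^{-i\phi}Lv)$ has only simple zeros, except for finitely many $\phi\in[0,\pi]$.

Over one period the argument of $v$ increases by $\pi S$, where
\[
S=2N-l+1\ge n+k+1>l .
\]
For each $\phi$ it therefore takes the values $\phi+m\pi$ along an increasing sequence $(\xi_m)$ with $\xi_{m+S}=\xi_m+2\pi$. Lemma 2, applied to $w=\re(e^{-i\phi}v)$, and (\ref{eq:average}) give
\begin{equation}\label{eq:lower}
\int_0^{2\pi}|\Phi'|\,d\theta\ge\pi S\ge\pi(n+k+1).
\end{equation}

On the other hand, for $|\zeta|\ne1$,
\[
\frac d{d\theta}\arg(e^{i\theta}-\zeta)=\frac{1+K_\zeta(\theta)}2,\qquad
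K_\zeta(\theta)=\frac{1-|\zeta|^2}{|e^{i\theta}-\zeta|^2}.
\]
Up to sign $K_\zeta$ is a Poisson kernel, so $\int_0^{2\pi}|K_\zeta|\,d\theta=2\pi$. Summing over the roots $\zeta$ of $\tilde p$, we find
\[
\Phi'=\frac n2+x\cos\theta-\frac{k-1-k'}2+\frac12\sum_\zeta K_\zeta .
\]
By (\ref{eq:cos}), $\int_0^{2\pi}|\Phi'|\,d\theta<\pi(n+2)+\pi(k-1)$. This contradicts (\ref{eq:lower}). \done

\subsection{General Criteria}

Both theorems concern the system of Section 2.1. Its eigenvalues may be multiple, and no stability is assumed.

\stat{Theorem 1} Let $|\im\lambda|\le\omega$ for every eigenvalue $\lambda$ of $A$, where $\omega>0$, and put $h=\pi/(2\omega)$. If
\begin{equation}\label{eq:excess}
\sum_{m=1}^{n-1}(d_m-h)_+<h,
\end{equation}
and in particular if all these intervals are at most $h$, then the system is jointly $n$-reachable and $n$-observable. For an arbitrary sampling sequence, both matrices in (\ref{eq:matrices}) have rank at least $n-\lfloor E\rfloor$, where
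\[
E=\sum_{m=1}^{n-1}\psi(\omega d_m/\pi).
\]

\stat{Proof} Let $r=n-\lfloor E\rfloor$, and assume $r\ge1$. Suppose that the evaluations at $t_0,\dots,t_{r-1}$ are linearly dependent on $\mathcal E$. By (\ref{eq:dual}), a nonzero sum $\sum_{m<r}\gamma_me^{t_ms}$ then has $n$ zeros in the strip $|\im s|\le\omega$. Lemma 1 gives $n\le r-1+E<n$, a contradiction. This proves the rank bound.

Under (\ref{eq:excess}) each $d_m<2h$, so $\psi(\omega d_m/\pi)=(d_m-h)_+/h$ and $E<1$. \done

Condition (\ref{eq:excess}) contains the case $N=n$ of (\ref{eq:count}). If $t_{n-1}-t_0<2h$, then at most one interval exceeds $h$, and it does so by less than $h$.

\stat{Theorem 2} Let the eigenvalues of $A$ lie in a closed disc of radius $\rho>0$. If
\[
t_{n-1}-t_0<R_n/\rho ,
\]
and in particular if $t_{n-1}-t_0\le n/(2\rho)$, then the system is jointly $n$-reachable and $n$-observable.

\stat{Proof} Let $g\in\mathcal E$ be the real solution with $g(0)=\dots=g^{(n-2)}(0)=0$ and $g^{(n-1)}(0)=1$. The functions $y_j=g^{(j-1)}$, $1\le j\le n$, vanish at $0$ to the exact orders $n-j$ and form a basis of $\mathcal E$. Let $W_k$ be the Wronskian of $y_1,\dots,y_k$. By Abel's formula, $W_n$ has no zeros.

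Suppose that $W_k(\tau)=0$ for some $k<n$ and some $\tau\in I=(0,R_n/\rho)$. Then a nonzero combination of $y_1,\dots,y_k$ vanishes to order at least $k$ at $\tau$, and to order at least $l=n-k$ at $0$. So the $n$ functionals $y^{(j)}(\tau)$, $j<k$, and $y^{(j)}(0)$, $j<l$, are linearly dependent on $\mathcal E$. By (\ref{eq:dual}), a nonzero function $p(s)e^{\tau s}+q(s)$ with $\deg p<k$ and $\deg q<l$ has $n$ zeros in the given disc $|s-s_0|\le\rho$. After the substitution $s=s_0+\rho z$ this contradicts Lemma 3, with $x=\rho\tau$.

Thus $W_1,\dots,W_n$ have no zeros in $I$. P\'olya's theorem \cite{Polya} states that, when the successive Wronskians of $n$ real functions have no zeros in an interval, no nontrivial real combination of these functions has $n$ zeros there. By taking real and imaginary parts, the same holds for every nonzero element of $\mathcal E$. The sampling sequence can be translated into $I$, so it is regular. \done

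The two regularity proofs apply to any real polynomial whose roots lie in the strip or the disc. This gives the following extension.

\stat{Corollary 1} Let $(A,B,C)$ be a real minimal realization with any number of inputs and outputs, and let $n\ge2$ now be the degree of the minimal polynomial $P$ of $A$.
\begin{enumerate}
\item Under (\ref{eq:excess}), or under the hypothesis of Theorem 2, the system is reachable by impulses at $t_0,\dots,t_{n-1}$ and observable from the outputs at these instants.
\item Suppose instead that the input is held constant on each $[t_m,t_{m+1})$, $0\le m<n$. The system is reachable at $t_n$ if $\sum_{m=1}^n(d_m-h)_+<h$. It is also reachable at $t_n$ if $t_n-t_0<R_{n+1}/\rho$ and a closed disc of radius $\rho$ contains the eigenvalues and the origin.
\end{enumerate}

\stat{Proof} The components of $Ce^{At}x$ and $v^\top e^{At}B$ solve $P(D)y=0$. If they vanish on a regular sequence they vanish identically, and minimality gives $x=0$ or $v=0$. This proves the first part.

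If $v$ is orthogonal to all states reachable with held inputs, then the components of $\int_0^tv^\top e^{A\tau}B\,d\tau$ vanish at the $n+1$ points $t_n-t_m$, $0\le m\le n$. They solve $DP(D)y=0$, and these points form a regular sequence for the polynomial $sP(s)$. Hence $v=0$. \done

When the modes have a common damping, instants and frequencies can exchange roles in Lemma 1. This sharpens (\ref{eq:count}) for any number of samples.

\stat{Corollary 2} Let the eigenvalues of the system of Section 2.1 be $\sigma+i\omega_j$, with $\omega_1<\dots<\omega_n$. The system is reachable and observable with any $N$ distinct instants in a window of length $T>0$, provided that
\[
N>n-1+\sum_{j=1}^{n-1}\psi\Big(\frac{T(\omega_{j+1}-\omega_j)}{2\pi}\Big).
\]

\stat{Proof} Translate the window, or its reflection, to $[-T/2,T/2]$. A nonzero element of $\mathcal E$ has the form $e^{\sigma t}f(it)$ with $f(s)=\sum\gamma_je^{\omega_js}$. By Lemma 1 for the strip $|\im s|\le T/2$, it has fewer than $N$ zeros in the window. \done

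\section{Limits on the Choice of Sampling Instants}

For a second-order system with eigenvalues $\sigma\pm i\omega$, condition (\ref{eq:excess}) reads $d_1<\pi/\omega$. It stops exactly at the first forbidden value in the example of \cite{FS}. This section examines the constants at higher orders. Every real monic polynomial is the characteristic polynomial of a minimal realization, so it is enough to exhibit polynomials and singular sequences.

The first example shows that the right-hand side of (\ref{eq:excess}) is optimal for each order.

\stat{Proposition 1} For every $n\ge2$ and $\epsilon>0$ there is a system of order $n$ with $|\im\lambda|\le\omega$ that has a singular sequence with $\sum_{m=1}^{n-1}(d_m-h)_+<h+\epsilon$.

\stat{Proof} The case $n=2$ was just seen. For $n\ge3$ take $d$ slightly larger than $h$, and the instants $0,d,\dots,(n-2)d,nd$. Their total excess is $h+n(d-h)$. Take the eigenvalues $\pm i\omega$, and choose $n-2$ distinct real eigenvalues so that $\sum_{j=1}^ne^{\lambda_jd}=0$. This is possible because $\cos\omega d<0$. The expansion of $f(s)=\prod_j(e^{ds}-e^{\lambda_jd})$ has no term in $e^{(n-1)ds}$, and $f$ vanishes at every eigenvalue. By (\ref{eq:dual}) the sequence is singular. \done

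Uniform sampling is safe for all periods below $2h$. Between $h$ and $2h$, however, this safety does not survive small timing errors once the order is large. Normalize $\omega=1$.

\stat{Proposition 2} Let $\pi/2<d<\pi$ and $1<\kappa<2$. For every sufficiently large even $n$ there is $\kappa'\in(1,\kappa)$ such that a minimal system with $P(s)=(s^2+1)^{n/2}$ is neither $n$-reachable nor $n$-observable on the instants
\[
-\kappa'd,\ 0,\ d,\ 2d,\ \dots,\ (n-2)d .
\]

\stat{Proof} Let $Q(z)=(z^2-2z\cos d+1)^{n/2}$. Let $y(t)$ be the sum of the residues of $z^{t/d}/Q(z)$ at $z=e^{\pm id}$, with the principal branch of the power. These residues are complex conjugates, and each is $e^{\pm it}$ times a polynomial in $t$ of degree less than $n/2$. So $y$ is a real element of $\mathcal E$.

The residues of a rational function that is $O(z^{-2})$ at infinity add up to zero. Hence
\[
y(0)=y(d)=\dots=y((n-2)d)=0,\qquad y(-d)=-1/Q(0)=-1 .
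\]
Next integrate $z^{-\kappa}(1/Q(z)-1)$ around the plane slit along the negative axis. The integrand is $O(|z|^{1-\kappa})$ at $0$ and $O(|z|^{-\kappa})$ at infinity, so only the two sides of the slit contribute. With $a=-\cos d\in(0,1)$, we obtain
\[
y(-\kappa d)=-\frac{\sin\pi\kappa}\pi\int_0^\infty x^{-\kappa}\Big((1-2ax+x^2)^{-n/2}-1\Big)\,dx .
\]
On $(0,2a)$ the integrand is positive and increases to $+\infty$ with $n$. On $(2a,\infty)$ it is at least $-x^{-\kappa}$. The integral therefore tends to $+\infty$. Since $\sin\pi\kappa<0$, we get $y(-\kappa d)>0$ for large $n$.

Thus $y(-\kappa'd)=0$ for some $\kappa'\in(1,\kappa)$, and the sequence is singular. So is its reflection, because this $\mathcal E$ is invariant under $t\mapsto-t$. \done

All intervals in Proposition 2 are below $\kappa d$, which can be taken arbitrarily close to $\pi/2$. Together with Theorem 1 this gives an exact rule. \emph{The condition $\max_m d_m\le H$ guarantees joint $n$-reachability and $n$-observability, for all orders $n$ and all minimal systems with $|\im\lambda|\le\omega$, if and only if $H\le\pi/(2\omega)$.}

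Finally, let $R_n^*$ be the largest constant that can replace $R_n$ in Theorem 2, and let $j_{\mu,k}$ be the $k$th positive zero of the Bessel function $J_\mu$. For even $n$, the upper bound below is that of Carnicer, Mainar and Pe\~na \cite{CMP} on the critical length associated with $(s^2+1)^{n/2}$; see also \cite{KR}.

\stat{Proposition 3} Let $\mu=\lfloor n/2\rfloor-1/2$. Then $R_n^*\le j_{\mu,1}$ for even $n\ge2$, and $R_n^*\le j_{\mu,2}$ for odd $n\ge3$. Consequently
\[
R_n^*=\frac n2+\Theta(n^{1/3}).
\]

\stat{Proof} Keep the notation of the proof of Theorem 2. The quotient $\det[y_j(t_m)]/\prod_{m<m'}(t_{m'}-t_m)$ extends to a continuous symmetric function on $\mathbb R^n$. At the point with $n-k$ coordinates $0$ and $k$ coordinates $\tau>0$, it is a fixed nonzero multiple of $W_k(\tau)/\tau^{k(n-k)}$. Suppose that some $W_k$ takes both signs on $(0,T]$. Then the quotient takes both signs on the convex set $0\le t_0<\dots<t_{n-1}\le T$, which therefore contains a singular sequence.

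For even $n$ take $P(s)=(s^2+1)^{n/2}$. The Laplace transform of $t^\mu J_\mu(t)$ is a positive multiple of $(s^2+1)^{-\mu-1/2}$. So $W_1=g$ is a positive multiple of $t^\mu J_\mu(t)$, and it changes sign at $j_{\mu,1}$.

For odd $n$ take $P(s)=(s-a)(s^2+1)^{(n-1)/2}$ with $a\in[-1,1]$. Up to a positive factor,
\[
g(t)=e^{at}G(t),\qquad G(t)=\int_0^te^{-ax}x^\mu J_\mu(x)\,dx .
\]
Put $T=j_{\mu,2}$. Since $G(T)$ is a nonzero entire function of $a$, we can choose $a$ with $G(T)\ne0$. If $G(T)<0$, then $W_1$ takes both signs on $(0,T]$. If $G(T)>0$, consider $W_2$, which has the sign of $GG''-G'^2$. It is negative for small $t>0$. It is positive at $T$, where $G'=0$ and $G''>0$. In both cases $[0,T]$ contains a singular sequence.

The last assertion follows from $R_n\le R_n^*$, the asymptotics of $R_n$, and the classical estimate $j_{\mu,k}=\mu+O(\mu^{1/3})$ for fixed $k$ \cite[\S10.21]{DLMF}. \done

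The two bounds are already close at small orders, as the following rounded values show.
\begin{center}
\begin{tabular}{l|cccc}
$n$ & 2 & 4 & 10 & 20\\ \hline
guaranteed constant $R_n$ & 2.97 & 4.23 & 7.75 & 13.30\\
upper bound $j_{(n-1)/2,1}$ & 3.14 & 4.49 & 8.18 & 13.92
\end{tabular}
\end{center}

\section{Conclusions}

Joint reachability and observability in $n$ steps can be certified from bounds on the spectrum alone. Sampling intervals of at most half the Nyquist period may be chosen freely at every order, and no larger bound has this property. For a real system with spectrum in a disc of radius $\rho$, the instants may be placed anywhere in a window of length $n/(2\rho)$, and the factor $1/2$ is asymptotically optimal.

Both criteria are sufficient conditions, and their sharpness refers to the classes of systems considered. For one given system, the determinant of \cite{FS} remains the exact test. The exact value of $R_n^*$ for general $n$ is not determined here.

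\end{document}
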